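# Existence of admissible homogeneous estimators of the inverse scatter matrix for a scale mixture of Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a scale mixture of $\mathcal W_p(n,V\Sigma)$ matrices with known mixing distribution, and let $\Sigma^{-1}$ be estimated under the loss $\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\}$. We assume that $np+2k>4$ and that $E[V^{k-2}]$ and $E[V^k]$ are finite. Boukehil, Fourdrinier, Mezoued and Strawderman showed that homogeneous improvements on $aS^+$ carry over from the Wishart case to such mixtures. We show that admissibility need not carry over. An admissible homogeneous estimator exists if and only if an explicit Fourier integral of the mixing distribution diverges, whether $S$ is invertible or singular. When the integral converges, one construction improves on every homogeneous estimator with finite risk. The integral diverges if $E[V^{k-2}|\log V|^{1/2}]<\infty$, and so always when $k\ge3$. For $k\le2$, the exponent $1/2$ cannot be lowered. For $k=1$, $n\ge p+2\ge4$ and a mixing density that is nondecreasing near zero, divergence is also necessary and sufficient for admissibility of the Efron-Morris estimator.

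*AMS 2010 subject classifications:* 62C15, 62H12, 60G51.

*Key words and phrases:* admissibility, Blyth's method, Efron-Morris type losses, Lévy process, precision matrix, scale mixtures of Wisharts.

## 1 Introduction

Multiples of the inverse of a Wishart matrix are known to be poor estimators of the precision matrix. Better ones were given by Efron and Morris [10], Haff [13] and Dey [8] in the invertible case, and by Kubokawa and Srivastava [15] in the singular case. Boukehil, Fourdrinier, Mezoued and Strawderman [2] treated both cases in the model

$$S\mid V\sim\mathcal W_p(n,V\Sigma),\qquad V\sim\mathcal H,\tag{1.1}$$

where $\mathcal H$ is a known distribution on $(0,\infty)$. With $\Omega=\Sigma^{-1}$, their losses are

$$L_k(\Omega,\delta)=\mathrm{tr}\{(\delta-\Omega)^2S^k\},\qquad k=0,1,2,\dots\tag{1.2}$$

Here estimators take values in the symmetric matrices, and $R_k(\Omega,\delta)$ denotes the risk. We write $\mu_z=E[V^z]$, also for complex $z$, and assume throughout that

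$$d=np+2k-4>0,\qquad \mu_{k-2}<\infty,\qquad\mu_k<\infty.\tag{1.3}$$

These conditions are already needed for the Moore-Penrose inverse $S^+$ to have finite risk. We set $\kappa=\mu_{k-1}/\mu_{k-2}$.

Call an estimator *homogeneous* if $\delta(vS)=v^{-1}\delta(S)$ for all $v>0$. The reference estimators $aS^+$ of [2] are homogeneous. So are the estimators $aS^++cSG(S)$ with $G$ of order $-2$, including those of Haff and Dey type. By Lemma 4.1 of [2], an improvement of this form in the Wishart case remains one under (1.1) when both estimators are multiplied by $\kappa$. Thus $\mathcal H$ enters that theory only through a ratio of moments.

We ask whether such improvements can end in an estimator that cannot be improved further. The answer depends on more than these moments. Let

$$\Psi(\xi)=\Big(1+\frac{2i\xi}{d}\Big)\frac{\mu_{k-1+i\xi}}{\mu_{k-1}}-\frac{\mu_{k-2+i\xi}}{\mu_{k-2}}.$$

Our main result is that, under (1.3), *an admissible homogeneous estimator exists if and only if*

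$$\int_0^\varepsilon\frac{d\xi}{|\Psi(\xi)|^2}=\infty\qquad\text{for every }\varepsilon>0.\tag{1.4}$$

No regularity of $\mathcal H$ is required. For $k\le2$, an arbitrarily small contamination of the Wishart model can make (1.4) fail.

The closest earlier work concerns best invariant estimators of one location or scale parameter, which is our problem when $p=1$. Stein [18], Brown [3] and Brown and Fox [5] proved admissibility under one moment more than finite risk requires. Here their condition entails $E[V^{k-2}|\log V|]<\infty$. Examples of Perng [17] and Fox [12] show that the extra moment cannot simply be dropped in general. For model (1.1), condition (1.4) replaces it with an exact condition, and shows that half a logarithmic moment is enough.

The link between admissibility and recurrence is due to Brown [4]; see also Eaton [9] and, for prediction in infinitely divisible models, Takanashi and McAlinn [19]. Condition (1.4) resembles the recurrence test of Chung and Fuchs [7], but has exponent 2 where that test has exponent 1.

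Section 2 reduces a class of risk comparisons to a convolution inequality on the line. Section 3 solves this inequality when (1.4) fails. Section 4 proves the converse and gives a tail form of (1.4). Section 5 treats particular estimators and mixing distributions, and Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 A radial expression for the risk difference

Write $S=X^\top X$ with $X=\sqrt V\,Z\,\Sigma^{1/2}$, where $Z$ is an $n\times p$ standard normal matrix independent of $V$. The density of $X$ is proportional to

$$|\Omega|^{n/2}\int v^{-np/2}e^{-\mathrm{tr}\{\Omega S\}/(2v)}\,\mathcal H(dv).\tag{2.1}$$

It is positive, so null sets do not depend on $\Omega$. Let $S=H_1LH_1^\top$, where $L=\mathrm{diag}(l_1\ge\dots\ge l_{n\wedge p})$ contains the positive eigenvalues and $H_1^\top H_1=I_{n\wedge p}$. With $\langle A,B\rangle_S=\mathrm{tr}\{AS^kB\}$, the loss is $\|\delta-\Omega\|_S^2$. Put

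$$T=\mathrm{tr}\,S,\qquad\Theta=S/T,\qquad W=\mathrm{tr}\{\Omega S\},\qquad Y=\log\frac{W}{\kappa d}.$$

Since $W=V\|Z\|^2$ and $\Theta$ is a function of $Z/\|Z\|$, the variables $W$ and $\Theta$ are independent. Moreover,

$$\log T=\beta+Y,\qquad\text{where }\ \beta=\log\frac{\kappa d}{\mathrm{tr}\{\Omega\Theta\}}.\tag{2.2}$$

Define a probability measure $Q$ and a signed measure $M$ by

$$Q(A)=\frac{E[W^{k-2}\mathbf 1_A(Y)]}{E[W^{k-2}]},\qquad M(dy)=(e^y-1)\,Q(dy).$$

Weighting by $W^{k-2}$ turns the law $\chi^2_{np}$ of $\|Z\|^2$ into $\chi^2_d$. Hence $M(\mathbb R)=0$, $\int e^{2y}Q(dy)<\infty$, and

$$\hat M(\xi):=\int e^{i\xi y}M(dy)=\Big(\frac2{\kappa d}\Big)^{i\xi}\,\frac{\Gamma(d/2+i\xi)}{\Gamma(d/2)}\,\Psi(\xi).\tag{2.3}$$

So $\Psi$ may be replaced by $\hat M$ in (1.4). Below, a check denotes reflection about the origin, and $C$ denotes a positive constant that may change from line to line.

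Let $\delta$ be homogeneous. Then $b=\mathrm{tr}\{S\delta(S)\}$ depends only on $\Theta$. For a bounded measurable function $\gamma$, define

$$\delta_\gamma(S)=\delta(S)+\big[\kappa d\{1+\gamma(\log T)\}-b\big]\,\frac{H_1L^{1-k}H_1^\top}{\mathrm{tr}\{L^{2-k}\}}.\tag{2.4}$$

**Lemma 2.1.** *If $R_k(\Omega,\delta)<\infty$, then*

$$R_k(\Omega,\delta)-R_k(\Omega,\delta_\gamma)=E_\Sigma\left[\frac{(b-\kappa d)^2+(\kappa d)^2D_\gamma(\beta)}{\mathrm{tr}\{L^{2-k}\}}\right],$$

*where $D_\gamma=2\check M*\gamma-\check Q*\gamma^2$.*

*Proof.* The matrix $N=H_1L^{1-k}H_1^\top/\mathrm{tr}\{L^{2-k}\}$ satisfies $\langle A,N\rangle_S=\mathrm{tr}\{AS\}/\mathrm{tr}\{L^{2-k}\}$ and $\mathrm{tr}\{NS\}=1$. By (2.2), the difference of the losses is therefore

$$\frac{(b-\kappa d\,e^Y)^2-(\kappa d)^2\{1+\gamma(\beta+Y)-e^Y\}^2}{\mathrm{tr}\{L^{2-k}\}}.$$

The first term is integrable because it is at most the loss of $\delta$. The second is integrable by (1.3), because $1/\mathrm{tr}\{L^{2-k}\}\le CW^{k-2}$ for fixed $\Omega$.

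Now $1/\mathrm{tr}\{L^{2-k}\}$ is $W^{k-2}$ times a function of $\Theta$. Conditionally on $\Theta$, we may thus replace the numerator by its integral in $Y$ with respect to $Q$. Expanding the squares and using $\int e^yQ(dy)=1$ gives the result. □

**Comment.** For $\gamma=0$, $\delta=aS^+$ and $k=1$ or $0$, the correction in (2.4) has the form used by Efron and Morris [10] or Dey [8], respectively. Once $b=\kappa d$, any further gain from (2.4) must come from $D_\gamma$, which involves neither $\delta$ nor $\Sigma$.

## 3 Improved estimators

**Theorem 3.1.** *Assume (1.3), and suppose that (1.4) fails. There is a bounded continuous function $\gamma$, depending only on $\mathcal H$, $k$ and $np$, such that*

$$R_k(\Omega,\delta_\gamma)<R_k(\Omega,\delta)$$

*for every homogeneous $\delta$ and every $\Omega$ at which $\delta$ has finite risk. Consequently, every homogeneous estimator is inadmissible.*

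*Proof.* Choose $\varepsilon$ with $\int_{-\varepsilon}^\varepsilon|\hat M|^{-2}<\infty$. Let $\rho$ be the density with Fourier transform $(1-|\xi|/\varepsilon)_+e^{-|\xi|}$. It is the convolution of a Fejér density and a Cauchy density, so $\rho(x)\ge C^{-1}(1+x^2)^{-1}$.

Define $w$ by $\hat w(\xi)=\hat\rho(\xi)/\hat M(-\xi)$ on $[-\varepsilon,\varepsilon]$ and $\hat w=0$ elsewhere. Then $w$ is real, bounded, continuous and square integrable, and $\check M*w=\rho$.

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $[-\varepsilon,\varepsilon]$. Since $w=\chi*w$, the Cauchy-Schwarz inequality gives

$$w^2\le\|\chi\|_1\,|\chi|*w^2\le C\,\rho*w^2.$$

Let $K$ be the probability density $\check Q*w^2/\|w\|_2^2$. It follows that $\check Q*w^2\le C_0\,\rho*K$ for some constant $C_0$. Set

$$\sigma=\sum_{j\ge0}2^{-j-1}K^{*j},\qquad t=\frac1{2C_0},\qquad\gamma=t\,w*\sigma.$$

Here $\sigma$ is a probability measure with $K*\sigma\le2\sigma$. By Jensen's inequality,

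$$\check Q*\gamma^2\le t^2\,\check Q*w^2*\sigma\le2C_0t^2\,\rho*\sigma=t\,\rho*\sigma=\check M*\gamma.$$

Thus $D_\gamma\ge t\,\rho*\sigma>0$ everywhere, and Lemma 2.1 gives the strict inequality. Finally, an estimator whose risk is infinite everywhere is dominated by the zero estimator. □

## 4 Admissible estimators

The converse follows the method of Blyth [1]. The next lemma, proved in Appendix A.1, provides the priors.

**Lemma 4.1.** *Under (1.3) and (1.4), there are integrable functions $h_m$, all bounded below by one positive continuous function, such that*

$$\int\frac{(M*h_m)^2}{Q*h_m}\,dx\longrightarrow0.$$

**Theorem 4.1.** *Under (1.3), the following statements are equivalent.*

1. *Some homogeneous estimator is admissible among all estimators.*
2. *The estimator $\delta^\circ=\kappa d\,I_p/\mathrm{tr}\,S$ is admissible.*
3. *Condition (1.4) holds.*

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Theorem 3.1.

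Assume 3, and suppose that $\delta^\circ+\Delta$ has risk no larger than that of $\delta^\circ$, which is finite. Consider $\Omega=\kappa d\,e^{-\beta}I_p$ for $\beta\in\mathbb R$. Then $\Omega-\delta^\circ=(e^Y-1)\delta^\circ$, so

$$E\|\Delta\|_S^2\le2E\big[(e^Y-1)\langle\Delta,\delta^\circ\rangle_S\big]<\infty.$$

The law of $\Theta$ does not depend on $\beta$. Let $A(x)$ and $B(x)$ be the averages over $\Theta$ of $T^{2-k}\|\Delta\|_S^2$ and $T^{2-k}\langle\Delta,\delta^\circ\rangle_S$ at $S=e^x\Theta$. Then $B^2\le CA$, and the last inequality reads

$$\check Q*A(\beta)\le2\,\check M*B(\beta).\tag{4.1}$$

Since $\int(e^y-1)^2Q(dy)<\infty$, we have $|\check M|*|B|\le C(\check Q*A)^{1/2}$. Together with (4.1), this shows that both functions are bounded. We may therefore integrate (4.1) against $h_m$ and use Fubini's theorem:

$$\int A\,(Q*h_m)\le2\int B\,(M*h_m)\le C\Big(\int A\,(Q*h_m)\Big)^{1/2}\Big(\int\frac{(M*h_m)^2}{Q*h_m}\Big)^{1/2}.$$

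By Lemma 4.1 the left side tends to zero, which forces $A=0$ almost everywhere. Hence $\|\Delta\|_S=0$ almost surely under every $\Omega$, and the two risk functions coincide. □

We now express (1.4) through tails. For $j=0,1$, let $P_j$ be the law of $\log V$ when $V$ has distribution $v^{k-2+j}\mathcal H(dv)/\mu_{k-2+j}$. By (1.3),

$$\int e^{y}P_0(dy)<\infty,\qquad\int e^{|y|}P_1(dy)<\infty.\tag{4.2}$$

So only the left tail of $P_0$ can be heavy. Consider the condition

$$\int_1^\infty\frac{dx}{\ell(x)^2}=\infty,\qquad\text{where }\ \ell(x)=1+\int\min(|y|,x)\,P_0(dy).\tag{4.3}$$

We call $\mathcal H$ *regular* if, on some interval $(0,v_0)$, it has a density $\mathsf h$ such that $v^{k-1}\mathsf h(v)$ is nondecreasing.

**Proposition 4.1.** *Assume (1.3). Then (4.3) implies (1.4), and the two are equivalent when $\mathcal H$ is regular. Condition (4.3) holds if $E[V^{k-2}|\log V|^{1/2}]<\infty$, and in particular whenever $k\ge3$.*

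*Proof.* By (4.2), $\Psi(\xi)=1-\hat P_0(\xi)+O(\xi)$ as $\xi\downarrow0$. Hence $|\Psi(\xi)|\le C\xi\,\ell(1/\xi)$, and the substitution $x=1/\xi$ gives the first claim.

If $\mathcal H$ is regular, $P_0$ has a nondecreasing density near $-\infty$. Up to a signed measure with finite first absolute moment, it is then a mixture of uniform laws on intervals $(-r,0)$. For one such law and $u=r\xi$, the real and imaginary parts of $E[1-e^{i\xi y}]$ add up to

$$1-\frac{\sin u}u+\frac{1-\cos u}u\ge C^{-1}\min(1,u).$$

It follows that $|\Psi(\xi)|\ge C^{-1}\xi\,\ell(1/\xi)-C\xi$. If (4.3) fails, then $\ell(x)\to\infty$, so the last term is negligible and (1.4) fails.

The moment condition gives $\ell(x)\le1+C\sqrt x$, and hence (4.3). For $k\ge3$, it holds because $\mu_{k-3}$ and $\mu_k$ are finite. □

## 5 Examples

### 5.1 Reference and generalized Bayes estimators

Let $n\wedge p=1$ and $k\in\{1,2,3\}$. The optimal constant of [2, Proposition 3.1] is then $a^*=\kappa d$, and $a^*S^+$ has the same loss as $\delta^\circ$. By Theorem 4.1, $a^*S^+$ is admissible exactly when (1.4) holds.

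For all $n$, $p$ and $k$, a large class of estimators behaves in the same way. For a probability measure $\nu$ on a compact set of positive definite matrices, let

$$\delta^\nu(S)=\kappa d\;\frac{\int\Gamma\,(\mathrm{tr}\{\Gamma S\})^{-d/2-1}\,\nu(d\Gamma)}{\int(\mathrm{tr}\{\Gamma S\})^{-d/2}\,\nu(d\Gamma)}.$$

This generalized Bayes estimator depends on $\mathcal H$ only through $\kappa$. Maruyama [16] found a similar robustness for location vectors.

**Proposition 5.1.** *Under (1.3) and (4.3), every $\delta^\nu$ is admissible. Under (1.3) with $\mathcal H$ regular, condition (4.3) is also necessary for the admissibility of each $\delta^\nu$.*

Necessity follows from Theorem 3.1 and Proposition 4.1. Sufficiency is proved in Appendix A.3.

### 5.2 A Haff type estimator

Let $k=1$, $p\ge2$ and $n\ge p+2$. The midpoint of the interval of improvement in [2, Proposition 5.1] gives

$$\delta^{EM}=\frac1{\mu_{-1}}\Big\{(n-p-1)S^{-1}+\frac{p^2+p-2}{\mathrm{tr}\,S}\,I_p\Big\},$$

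which is the rescaled estimator of Efron and Morris [10].

**Proposition 5.2.** *Let $k=1$ and $n\ge p+2\ge4$, and assume (1.3). Then $\delta^{EM}$ is admissible if (4.3) holds, and inadmissible if (1.4) fails. If $\mathcal H$ has a nondecreasing density near zero, $\delta^{EM}$ is admissible if and only if (4.3) holds.*

Only the admissibility statement remains to be proved; see Appendix A.4.

### 5.3 A contaminated Wishart model

Let $k\in\{0,1,2\}$, $d>0$ and $\alpha>0$. Take $V=1$ with probability $1-\varepsilon$, where $0<\varepsilon<1$. Otherwise draw $V$ from the density proportional to

$$v^{1-k}\,(\log1/v)^{-1-\alpha},\qquad0<v<1/e.$$

Then (1.3) holds and $\mathcal H$ is regular. On $(-\infty,-1)$, the density of $P_0$ is proportional to $|y|^{-1-\alpha}$. So $\ell(x)$ has order $x^{1-\alpha}$ when $\alpha<1$, and is $O(\log x)$ otherwise. Whatever the value of $\varepsilon$:

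- if $\alpha<1/2$, every homogeneous estimator is inadmissible;
- if $\alpha\ge1/2$, all the $\delta^\nu$ are admissible, and so is $\delta^{EM}$ in the setting of Section 5.2.

Since $E[V^{k-2}|\log V|^s]<\infty$ for $0\le s<\alpha$, the exponent $1/2$ in Proposition 4.1 is sharp.

## 6 Concluding remarks

Condition (1.4) marks the limit of homogeneous improvement under (1.1)–(1.3). When it fails, no choice of $a$, $c$ and $G$ of order $-2$ in [2] gives an admissible estimator. When its tail form (4.3) holds, one of the Haff type estimators of [2] cannot be improved at all, for $k=1$ and $n\ge p+2\ge4$.

We have not proved a singular version of the admissibility statement in Proposition 5.2. Nor do we know whether (1.4) can replace (4.3) in Propositions 5.1 and 5.2 when $\mathcal H$ is not regular. The gain in Theorem 3.1 is strict, but we do not claim that it is numerically large.

## Appendix

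For a positive function $G$, put $\|F\|_G^2=\int F^2/G$. For a finite positive measure $\nu$, the Cauchy-Schwarz inequality gives

$$\|\nu*F\|_{\nu*G}^2\le\nu(\mathbb R)\,\|F\|_G^2.\tag{A.1}$$

If $G(x+y)\le e^{|y|/2}G(x)$ for all $x,y$, then Minkowski's inequality gives, for a signed measure $\nu$,

$$\|\nu*F\|_G\le\|F\|_G\int e^{|y|/4}\,|\nu|(dy).\tag{A.2}$$

### A.1 Proof of Lemma 4.1

*Step 1: up to a translation and a third order term, $-M$ generates a Lévy process.* For $r>0$, write $M=M_0-J$, where $M_0$ is the restriction of $M$ to $[-r,\infty)$. Then $J\ge0$. The measures $M_0$ and $J$ have the same total mass $m_0$, which tends to 0 as $r\to\infty$. Since $M(dy)$ has the sign of $y$, for $y_0>0$ we have

$$\tau:=-\int(y-y_0)^2M_0(dy)\ge2y_0\int_0^\infty y\,M(dy)-\int_0^\infty y^2M(dy)-y_0^2m_0.$$

Fix $y_0$, and then $r$, so large that $\tau>0$. Let a tilde denote translation by $-y_0$, and let $m_1=\int y\,\tilde M_0(dy)$. For smooth $F$ that is bounded together with its derivatives, Taylor's formula gives

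$$\tilde M*F=-\mathcal AF+K*F''',\qquad\mathcal AF=\frac\tau2F''+m_1F'+\tilde J*F-m_0F.\tag{A.3}$$

The remainder kernel satisfies $|K(y)|\le Ce^{-|y|}$, because $\int e^y|M|(dy)<\infty$ and the support of $M_0$ is bounded below.

The operator $\mathcal A$ generates convolution by densities $p_t$. Each $p_t$ is a normal density of variance $\tau t$ convolved with a compound Poisson law. Write $\hat p_t=e^{-t\psi}$. Then $\mathrm{Re}\,\psi(\xi)\ge\tau\xi^2/2$, and (A.3) shows that $|\hat M(\xi)|=|\psi(\xi)|+O(|\xi|^3)$. Thus $|\hat M|\sim|\psi|$ at zero, and (1.4) gives $\int|\psi|^{-2}=\infty$.

*Step 2: the priors.* For $\lambda>0$, define

$$u_\lambda=\int_0^\infty e^{-\lambda t}p_t\,dt,\qquad f=\check u_\lambda,\qquad v=u_\lambda*f,\qquad g=2\,u_{2\lambda}*(vf).$$

Constants below do not depend on $\lambda$. By Plancherel's theorem and Fatou's lemma,

$$s:=\|f\|_2^2=\frac1{2\pi}\int|\lambda+\psi|^{-2}\,d\xi$$

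is finite and tends to infinity as $\lambda\downarrow0$.

We have $v(x)=(2\pi)^{-1}\int\cos(\xi x)|\lambda+\psi|^{-2}d\xi$, and the range $|\xi|>1$ contributes a bounded amount. Hence $v\ge s/3$ on $[-1,1]$ for small $\lambda$.

Let $(Z_t)$ be the Lévy process with marginals $p_t$. The variable $\int_0^\infty e^{-\lambda t}f(x-Z_t)\,dt$ has mean $v(x)$. By the Markov property, its second moment is $g(x)$; this is Kac's moment formula [11]. Therefore

$$v^2\le g,\qquad e^{-2\lambda t}p_t*g\le g,\qquad\int g=\frac1\lambda\int vf\le\frac s{\lambda^2}.\tag{A.4}$$

The second inequality follows from the definition of $u_{2\lambda}$, and the third from $\|v\|_2\le\|f\|_2/\lambda$.

Put $\varphi(x)=1/\cosh(x/2)$ and $h=\varphi*g$. Then $h(x+y)\le e^{|y|/2}h(x)$, so $Q*h\ge C^{-1}h$. Also $h\ge C^{-1}s^2\varphi$ for small $\lambda$.

*Step 3: the estimate.* Since $(2\lambda-\mathcal A)h=2\varphi*(vf)$, (A.3) gives

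$$\tilde M*h=2\varphi*(vf)-2\lambda h+K*h'''.$$

By (A.1) and (A.4), the first two terms have $\|\cdot\|_h$ norm at most $C\sqrt s$.

For the third term, let $q_t=\varphi*p_t$, so that $h'''=2\int_0^\infty e^{-2\lambda t}q_t'''*(vf)\,dt$. By the Cauchy-Schwarz inequality and (A.4),

$$e^{-2\lambda t}\{q_t'''*(vf)\}^2\le e^{-2\lambda t}(q_t*v^2)\Big(\frac{(q_t''')^2}{q_t}*f^2\Big)\le h\cdot\Big(\frac{(q_t''')^2}{q_t}*f^2\Big).$$

Placing the derivatives either on $\varphi$ or on the normal factor of $p_t$, (A.1) yields $\int(q_t''')^2/q_t\le C\min(1,t^{-3})$. Hence

$$\|h'''\|_h\le C\sqrt s\int_0^\infty\min(1,t^{-3/2})\,dt\le C\sqrt s.$$

Applying (A.2) to $K$ and to the translation by $y_0$, we obtain $\|M*h\|_h^2\le Cs$. For the function $h/s^2$, the integral in the lemma is thus at most $C/s$. Let $\lambda\downarrow0$. □

### A.2 Priors under the tail condition

From now on, a probability measure $P$ acts on functions by $PF(x)=\int F(x+y)P(dy)$. Let $\bar y$ be the mean of $P_1$, and let $P$ be the translate of $P_0$ by $-\bar y$.

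**Lemma A.1.** *Assume (4.3), and let $0<\varepsilon<1/8$. There are finitely many smooth functions $0<h_j\le1$, numbers $0<1/r_j\le\lambda_j\le\varepsilon$, and positive weights $\omega_j$ with sum 1, such that*

$$\int h_j=\pi r_j,\quad|h_j'|\le\frac{h_j}{r_j},\quad|h_j''|\le\frac{h_j}{r_j^2},\quad|Ph_j-h_j|\le\lambda_jh_j.$$

*Moreover, $h=\sum\omega_jh_j$ and $\Lambda=\sum\omega_j\lambda_jh_j$ satisfy $h(x)\ge1/(2\cosh x)$ and $\int\Lambda^2/h\le\varepsilon$.*

*Proof.* The function $\ell_P(x)=1+\int\min(|y|,x)P(dy)$ also satisfies (4.3), and $\ell_P(x)/x$ decreases from $\infty$ to 0. For $j\ge j_0$, where $2^{-j_0}\le\varepsilon$, let $\lambda_j=2^{-j}$ and define $r_j$ by $\ell_P(r_j)=\lambda_jr_j$. Then $1/r_j\le\lambda_j$. Put

$$f_j(x)=\frac1{\cosh(x/r_j)},\qquad G_j=\lambda_j\sum_{i\ge0}(1+\lambda_j)^{-i-1}P^i,\qquad h_j=G_jf_j.$$

The integral and the derivative bounds are inherited from $f_j$.

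From $f_j(x+y)\ge e^{-|y|/r_j}f_j(x)$ we get $Pf_j\ge(1-\lambda_j)f_j$, and so $h_j\ge f_j/2$. Consequently $|Ph_j-h_j|=\lambda_j|h_j-f_j|\le\lambda_jh_j$. For $j<m$, it follows that

$$h_j\le G_jf_m\le2G_jh_m\le\frac{2\lambda_j}{\lambda_j-\lambda_m}h_m\le4h_m.\tag{A.5}$$

Let $w_j=1/(\lambda_j^2r_j)$. On $[r_j,r_{j+1}]$ we have $\ell_P(x)\ge\lambda_{j+1}x$, so the integral of $\ell_P^{-2}$ over this interval is at most $4w_j$. Thus $\sum w_j=\infty$.

For $j_0\le j\le j_1$, put $t_j=w_j+\dots+w_{j_1}$, and use first the unnormalized weights $\omega_j=w_jt_j$. Then $\sum_{m\ge j}\omega_m\ge t_j^2/2$, so $h\ge t_j^2h_j/8$ by (A.5). Also $t_iw_j/t_j\le w_i+\dots+w_j$ for $i\le j$. Therefore

$$\int\frac{\Lambda^2}h\le2\sum_{i\le j}\omega_i\lambda_i\,\omega_j\lambda_j\,\frac{8\pi r_i}{t_j^2}=16\pi\sum_{i\le j}2^{i-j}\frac{t_iw_j}{t_j}\le64\pi\,t_{j_0}.$$

After normalizing the weights, the bound becomes $128\pi/t_{j_0}$, which is below $\varepsilon$ for large $j_1$. □

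In what follows, constants do not depend on $\varepsilon$. The logarithms of $h$ and $\Lambda$ are $1/8$-Lipschitz, and $|h'|$, $|h''|$ and $|Ph-h|$ are at most $\Lambda$. With (4.2), this gives, for $j=0,1$,

$$|P_jh(x+s)-h(x)|\le Ce^{|s|/4}\Lambda(x),\qquad P_1\Lambda\le C\Lambda,\qquad P_0h\ge C^{-1}h.\tag{A.6}$$

We use Blyth's method in the manner of Brown and Hwang [6]. Under each prior below, integration with respect to the joint measure of $(X,\Omega)$ takes the form $\int\mathsf E[\,\cdot\,F]\,m(dX)$. Here $\mathsf E$ averages over auxiliary variables for fixed $X$, and $F>0$. If the integrated risk of $\delta$ is finite, minimization for each $X$ shows that no estimator lowers it by more than

$$\mathcal R=\int\frac{\|\mathsf E[(\Omega-\delta)F]\|_S^2}{\mathsf E[F]}\,m(dX).\tag{A.7}$$

If $\delta+\Delta$ is as good as $\delta$, then $\delta+\Delta/2$ lowers the risk by at least $E_\Sigma\|\Delta\|_S^2/4$. Hence an estimator $\delta$ with finite risk is admissible as soon as $\mathcal R\to0$ along such priors, all bounded below by one nonzero measure.

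### A.3 Proof of Proposition 5.1

Take $\Omega=t\Gamma$ with prior $|\Omega|^{-n/2}t^{d/2-1}h(\log t)\,dt\,\nu(d\Gamma)$, where $h$ is given by Lemma A.1. Combine this with (2.1) and substitute $t=V\eta/\mathrm{tr}\{\Gamma S\}$. We obtain the form above with $F=h(\log t)$ and $m(dX)\le CT^{-d/2}dX$.

Under $\mathsf E$, the variables $\log V\sim P_0$, $\eta\sim\chi^2_d$ and $\Gamma$ are independent, and $\Gamma$ has law proportional to $(\mathrm{tr}\{\Gamma\Theta\})^{-d/2}\nu(d\Gamma)$. In particular, $\mathsf E[\Omega]=\delta^\nu$.

Put $x=-\log T$. Then $\log t=x+\log V+s$, where $s=\log\eta-\log\mathrm{tr}\{\Gamma\Theta\}$. The quantity $\mathsf E[(1+\eta)e^{|s|/4}]$ is bounded, because $d\ge1$ and $\nu$ has compact support. Averaging first over $V$ and using (A.6), we obtain

$$\|\mathsf E[(\Omega-\delta^\nu)F]\|_S^2=\|\mathsf E[(\Omega-\delta^\nu)\{F-h(x)\}]\|_S^2\le CT^{k-2}\Lambda(x)^2.$$

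Also $\mathsf E[F]\ge C^{-1}h(x)$.

In polar coordinates, $T^{k-2-d/2}dX=T^{-np/2}dX$ is the product of $dx$ and a finite measure. Thus $\mathcal R\le C\int\Lambda^2/h\le C\varepsilon$. In the same coordinates, the integrated risk is at most $C\,\mathsf E[1+V^2\eta^2]\int h<\infty$. Let $\varepsilon\downarrow0$. □

### A.4 Proof of Proposition 5.2

Write $a=n-p-1$ and $c=p^2+p-2$, so that $ap+c=d$. Let $\theta_i=l_i/T$.

*Step 1: the priors.* Take $h$ and $\Lambda$ from Lemma A.1. Choose $\lambda>0$ with $\lambda\le\min_j\lambda_j$ and $\lambda\int h\le\varepsilon$. Let $\mathcal T_z$ be the convolution semigroup generated by $\frac a2(P-1)+\frac12\partial_x^2$. For $z\in\mathbb R$, set

$$\Phi(z,\cdot)=e^{-\lambda z_+}\mathcal T_{z_+}h,\qquad\Lambda_z=e^{-\lambda z_+}\mathcal T_{z_+}\Lambda.$$

The operators $P_j$ act on the second argument $x$ of $\Phi$. The pair $(\Phi(z,\cdot),\Lambda_z)$ satisfies (A.6), and $|\partial_x\Phi|+|\partial_z\Phi|\le C\Lambda_z$. By (A.1), $\int\Lambda_z^2/\Phi\,dx\le\varepsilon$.

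Take $\Omega=tI_p+BB^\top$, with $B$ of size $p\times a$, and the prior

$$|\Omega|^{-n/2}\,t^{c/2-1}\,\Phi(z,\log t)\,dt\,dB,\qquad z=\log\frac{\mathrm{tr}\{BB^\top\}}t.$$

On $\{z<0\}$, these priors are bounded below by a fixed nonzero measure.

Substitute $t=V\eta/T$ and $B=\sqrt V\,H_1L^{-1/2}N$. Since $dX$ induces a multiple of $|S|^{a/2}dS$, we obtain (A.7) with $F=\Phi(z,\log t)$ and with $m$ inducing a multiple of $T^{-c/2}dS$. Under $\mathsf E$, the variables $\log V\sim P_0$, $\eta\sim\chi_c^2$ and the standard normal matrix $N$ are independent. If $\zeta_i\sim\chi_a^2$ is the squared norm of the $i$th row of $N$, then

$$z=\log\sum_j\frac{\zeta_j}{\theta_j}-\log\eta,\qquad\log t=x+\log V,\qquad x=\log\eta-\log T.$$

Note that $T^{-c/2-1}dS=d(\log T)\,d\Theta$, where $d\Theta$ is Lebesgue measure on the positive definite matrices of trace one. Under $d\Theta$, the vector $(\theta_i)$ has a bounded density on the simplex.

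*Step 2: two integral bounds.* Let $s_i=(\zeta_i/\theta_i)/\sum_j(\zeta_j/\theta_j)$. We have $1-s_i\le\sum_{j\ne i}\{\zeta_j\theta_i/(\zeta_i\theta_j)\}^{1/3}$ and $\mathsf E[\zeta_i^{-1/3}]<\infty$. Hence

$$\int\theta_i^{-1}\,\mathsf E[(1-s_i+\theta_i)^2]\,d\Theta<\infty.\tag{A.8}$$

Next, for every nonnegative function $I$,

$$\int\theta_p^{-1}\,\mathsf E[I(z)]\,d\Theta\le C\int I(z)\min(1,e^{z/3})\,dz.\tag{A.9}$$

To see this, write $z=y+\log\bar\zeta-\log\eta$, where $y=-\log\theta_p$ and $\zeta_p\le\bar\zeta\le\sum_j\zeta_j$. The density of $\log\eta$ at $u$ is at most $Ce^{-|u|/3}$. So the density of $z$ given $\Theta$ is at most $Ce^{-|z-y|/3}$. Finally, under $\theta_p^{-1}d\Theta$, the variable $y$ has a bounded density on $(0,\infty)$. This proves (A.9).

Since $E_\Sigma[\mathrm{tr}\,S^{-1}]=\mu_{-1}\mathrm{tr}\,\Omega/a$, the risk of $\delta^{EM}$ is at most $C\,E_\Sigma[\mathrm{tr}\,S^{-1}]$. Applying (A.9) with $I(z)=e^{-\lambda z_+}\int h$ shows that its integrated risk is finite.

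*Step 3: a bound for $\mathcal R$.* Changing the signs of the rows of $N$ shows that $H_1^\top\mathsf E[(\Omega-\delta^{EM})F]H_1$ is diagonal. Its $i$th entry is $\kappa A_i/l_i$, where

$$\begin{aligned}A_i&=\mathsf E\big[(\zeta_i+\theta_i\eta)P_1\Phi-(a+c\theta_i)P_0\Phi\big]\\&=\mathsf E\big[(a+c\theta_i)(P_1-P_0)\Phi+2(s_i-\theta_i)P_1\partial_z\Phi+2\theta_iP_1\partial_x\Phi\big].\end{aligned}$$

All functions are evaluated at $(z,x)$. The second line uses the identity $E[(\zeta-a)f(\zeta)]=2E[\zeta f'(\zeta)]$ for $\zeta\sim\chi_a^2$, and its analogue for $\eta$.

Define

$$U=a(P_1-P_0)\Phi+2P_1\partial_z\Phi,\qquad I(z)=\int\frac{U^2}{P_0\Phi}\,dx.$$

The last integrand in $A_i$ differs from $U$ by at most $C(1-s_i+\theta_i)\Lambda_z$. Since $\mathsf E[F]=\mathsf E[P_0\Phi]$, the Cauchy-Schwarz inequality gives

$$\frac{A_i^2}{\mathsf E[F]}\le C\,\mathsf E\Big[\frac{U^2}{P_0\Phi}+(1-s_i+\theta_i)^2\frac{\Lambda_z^2}\Phi\Big].$$

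Multiply by $\theta_i^{-1}$, sum over $i$, and integrate over $\log T$ and then $\Theta$. By (A.8) and (A.9),

$$\mathcal R\le C\varepsilon+C\int I(z)\min(1,e^{z/3})\,dz.\tag{A.10}$$

*Step 4: a bound for $I$.* For $z<0$, (A.6) gives $I(z)\le C\varepsilon$.

For $z>0$, let $P_1^\circ$ be $P_1$ centered at its mean, so that $P_1P=P_0P_1^\circ$. The choice of the semigroup gives

$$U=aP_0(P_1^\circ-1)\Phi+P_1\partial_x^2\Phi-2\lambda P_1\Phi.$$

By Taylor's formula and (4.2), $(P_1^\circ-1)\Phi$ is the convolution of $\partial_x^2\Phi$ with a kernel bounded by $Ce^{-|y|}$. Hence (A.1), (A.2) and (A.6) yield

$$I(z)\le C\int\frac{(\partial_x^2\Phi)^2}\Phi\,dx+C\lambda^2e^{-\lambda z}\int h.$$

Place the two derivatives either on $h_j$ or on the normal factor of $\mathcal T_z$, which has variance $z$. Convexity and (A.1) then give

$$\int\frac{(\partial_x^2\Phi)^2}\Phi\,dx\le\sum_j\omega_j\,\pi r_j\min(r_j^{-4},2z^{-2}).$$

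Therefore

$$\int_0^\infty I(z)\,dz\le C\sum_j\frac{\omega_j}{r_j}+C\lambda\int h\le C\varepsilon.$$

By (A.10), $\mathcal R\le C\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. □
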